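\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\av}[1]{\langle #1\rangle_x}
\newcommand{\fbar}{\bar f}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[Seeing past the circles]{Seeing past the circles:\\ an elementary proof of Roshka's theorem on the lattice prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Roshka (2026) constructed a prior on $\R^3$, small along a lattice of circles,
that is doubling, supports a scale-invariant Poincar\'e inequality, escapes
both of Brown's radial tests, and gives an inadmissible estimator of a normal
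mean. We give a short proof of this theorem, for the same prior and the same
exponents. Seen from any point, a circle traces a curve of length at most
$2\pi$ on the sphere of directions. So, up to the scale of the lattice, the
weight loses at most a constant factor along most rays, and the Poincar\'e
inequality follows by integrating along segments. A moving average carries it
to larger scales. No theorem on admissible weights, covering lemma,
self-improvement or heat kernel estimate is used. We also prove Roshka's
completeness theorem for the sphere test directly, without its doubling
hypothesis.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that the mean of $X\sim N_m(\theta,I_m)$ is to be estimated with
squared error loss. A prior $F$, possibly improper, has the marginal
$f^*=\varphi*F$, with $\varphi$ the $N_m(0,I_m)$ density, and when $f^*$ is
finite it gives the estimator $\delta_F(x)=x+\nabla\log f^*(x)$. By a theorem of
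Brown \cite{brown}, if the drift $\nabla\log f^*$ is bounded then $\delta_F$ is
admissible exactly when the weighted space $(\R^m,f^*\dd x)$ is parabolic. Brown
supplied a sufficient condition for each outcome, the sphere test for
admissibility and the ray test for inadmissibility.

Roshka \cite{roshka} studied the gap between these tests for weights that are
doubling and support a scale-invariant Poincar\'e inequality (D+P), and proved
two theorems about this class.

\begin{itemize}[leftmargin=2em,itemsep=3pt]
\item[(A)] \emph{The sphere test detects every parabolic D+P weight}
\cite[Thm.~3.1]{roshka}.
\item[(B)] \emph{The ray test misses a transient D+P weight}
\cite[Thm.~4.1]{roshka}. The example is a weight on $\R^3$ that is small near
a lattice of circles, spaced about $\sqrt{\abs x}$ apart.
\end{itemize}

The main theorem is (B), and its difficulty is to show that the weight is D+P.
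In \cite{roshka} this starts from Bj\"orn's theorem on admissible weights
\cite{bjorn}, which handles a line and a point. A single circle is compared
with a line below its radius and with a point above it; a second route to this
case, through a theorem of Keith \cite{keith}, is also noted there. A gluing
lemma is applied twice, to two coverings by cubes. These steps enlarge the ball
that carries the energy, and the self-improvement theorems of Haj\l asz and
Koskela \cite{hk} are needed to shrink it again. Transience then comes from
Sturm's heat kernel theory \cite{sturm}.

This note proves all of (B) (Theorem~\ref{thm:B}) from one observation: a
circle of any radius looks thin from every point. Hence two points at distance
below the lattice spacing can be joined, through at least half of the possible
intermediate points, by two segments on which the weight is never much smaller
than at the respective starting point. The segments stay in any convex set that
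contains their ends, so no ball is ever enlarged, and the radius of the circle
never enters. Besides Brown's theorem, which turns the result into statistics,
we quote only Crofton's formula and the unweighted Poincar\'e inequality on a
ball. We also give a direct proof of (A) that does not use doubling
(Theorem~\ref{thm:A}). The two examples of \cite[\S5]{roshka}, which lie outside
the D+P class, are not reproved.

The construction, the comparison of a weight with its marginal, the estimate
of the ray integrals and the division into small and large balls are Roshka's.
The tools used here have their own history. Averaging over a family of curves
is a standard source of Poincar\'e inequalities; see Semmes \cite{semmes} and
the segment inequality of Cheeger and Colding \cite{cc}. David, Feneuil and
Mayboroda \cite[Lemma~2.1]{dfm} find segments that avoid a set of co-dimension
greater than one by a counting argument, and Lemma~\ref{lem:see} is a relative
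of their lemma. Our treatment of large balls is a continuous form of the
discretization method of \cite{kanai,csc,gsc}, on which Roshka's gluing lemma
is also based.

\medskip\noindent\textit{Organization.} Section~\ref{sec:prelim} collects the
definitions and the quoted results. Section~\ref{sec:reach} proves (A).
Section~\ref{sec:lattice} proves (B) and does not depend on
Section~\ref{sec:reach}. Section~\ref{sec:discussion} compares the proof with
the original.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
A \emph{weight} is a continuous positive function $w$ on $\R^m$, $m\ge2$. Put
$\mu=w\dd x$, $B_r=B(0,r)$ and $V(r)=\mu(B_r)$, and let $\fbar(r)$ be the mean of
$w$ on $\{\abs x=r\}$. Lebesgue measure is written $\abs D$, and $u_D$ is the
$\mu$-mean of $u$ on $D$; it minimizes $\int_D\abs{u-a}^2\dd\mu$ among constants
$a$. The weight is \emph{D+P} if, uniformly over all balls $B=B(x_0,\rho)$, one
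has $\mu(B(x_0,2\rho))\le C_D\,\mu(B)$ and
\begin{equation}\label{eq:P}
\int_B\abs{u-u_B}^2\dd\mu\le C_P\,\rho^2\int_B\abs{\nabla u}^2\dd\mu,
\qquad u\in C^1(\bar B).
\end{equation}
With $\mathcal E(u)=\int\abs{\nabla u}^2\dd\mu$, let
\[
\capa(B_1)=\inf\{\mathcal E(u):u\in C_c^\infty(\R^m),\ u\ge1\text{ on }B_1\}.
\]
The space $(\R^m,\mu)$ is \emph{parabolic} if $\capa(B_1)=0$ and
\emph{transient} otherwise.

\subsection{Brown's theorem and his tests}

\begin{theorem}[{Brown \cite[Thms.~4.3.1 and 5.1.1]{brown}}]\label{thm:brown}
Let $F$ be a $\sigma$-finite prior with $f^*$ finite and $\nabla\log f^*$ bounded.
Then admissibility of $\delta_F$, recurrence of the diffusion with generator
$\Delta+\nabla\log f^*\cdot\nabla$, and parabolicity of $(\R^m,f^*\dd x)$ are
equivalent.
\end{theorem}

The two tests \cite[Thms.~6.4.3 and 6.4.4]{brown} concern the integrals
\[
\int_1^\infty\frac{\dd r}{r^{m-1}\fbar(r)}\qquad\text{and}\qquad
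\int_1^\infty\frac{\dd r}{r^{m-1}w(re)},\quad\abs e=1 .
\]
The \emph{sphere test} applies when the first diverges. The \emph{ray test}
applies when the second is bounded on a set of directions $e$ of positive
measure. A test that does not apply is called \emph{silent}.

\subsection{From a weight to its marginal}\label{sec:marginal}
We repeat the argument of \cite[Lemma~2.3]{roshka}. Let $\log w$ be
$L$-Lipschitz and $F=w\dd\theta$, so that $f^*(x)=\int w(x+z)\varphi(z)\dd z$.
Since $w(x+z)/w(x)$ lies between $e^{-L\abs z}$ and $e^{L\abs z}$, the ratio
$f^*/w$ lies between two positive constants. Also
$f^*(x+h)\le e^{L\abs h}f^*(x)$, so the drift is bounded by $L$. Multiplying a
weight by a factor bounded above and below does not affect D+P, the order of
volume growth, parabolicity or the silence of either test. It is therefore
enough to verify these for $w$.

\subsection{Two classical facts}
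\emph{Crofton's formula} \cite{santalo} says that the length of a $C^1$ curve
$\gamma$ on the unit sphere $S^2$ is $\pi$ times the mean, over all great
circles, of the number of parameters $t$ for which $\gamma(t)$ lies on the great
circle. The \emph{unweighted Poincar\'e inequality} \cite[\S5.8.1]{evans} is
\eqref{eq:P} for $w\equiv1$ and Lipschitz $u$, with $C_P$ depending only on $m$.

\section{The sphere test is complete without doubling}\label{sec:reach}

In \cite{roshka} the implication (i)$\Rightarrow$(iii) below is taken from
\cite{sturm}. Other versions of it, under doubling assumptions, are in
\cite{holkos} and \cite[Thm.~5.5]{bbl}. We obtain it by Maz'ya's truncation
method (see \cite{hk}), with the levels placed at medians. The other two
implications are classical \cite[\S7]{grigoryan}.

\begin{theorem}[completeness of the sphere test]\label{thm:A}
Let $w$ be a weight on $\R^m$ that satisfies \eqref{eq:P} on the balls $B_r$,
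$r\ge1$, with a fixed constant. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em,itemsep=1pt]
\item $(\R^m,\mu)$ is parabolic;
\item $\int_1^\infty\dd r/(r^{m-1}\fbar(r))=\infty$;
\item $\int_1^\infty r\dd r/V(r)=\infty$.
\end{enumerate}
If $w=f^*$ has bounded drift, they are equivalent to the admissibility of
$\delta_F$.
\end{theorem}

\begin{proof}
Note that $V'(r)$ is a constant multiple of $r^{m-1}\fbar(r)$, and put
$J_R=\int_1^R\dd r/V'$.

(iii)$\Rightarrow$(ii). Integrate $r/V\le1/V'+r^2V'/(4V^2)$ over $[1,R]$, the last
term by parts. This gives $\frac12\int_1^Rr\dd r/V\le J_R+1/(4V(1))$.

(ii)$\Rightarrow$(i). The Lipschitz function equal to $1$ on $B_1$, to
$1-J_{\abs x}/J_R$ on $B_R\setminus B_1$ and to $0$ elsewhere has energy $1/J_R$.
Mollifying twice this function gives $\capa(B_1)\le4/J_R\to0$.

(i)$\Rightarrow$(iii). Suppose the integral converges. With $V_j=V(2^j)$ we then
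have $S=\sum_{j\ge0}4^j/V_j<\infty$. Let $u\in C_c^\infty$ satisfy $u\ge1$ on $B_1$,
let $b_j$ be a $\mu$-median of $u$ on $B_{2^j}$, and put
\[
t_0=1,\qquad t_{j+1}=\min(t_j,b_{j+1}),\qquad \Delta_j=t_j-t_{j+1}\ge0 .
\]
Since $V_j\to\infty$, we have $b_j=0$ for large $j$, so $\sum_j\Delta_j\ge1$. If
$\Delta_j>0$, the truncation $v=\min(t_j,\max(u,t_{j+1}))$ equals $t_j$ on at least
half of $B_{2^j}$, and equals $t_{j+1}=b_{j+1}$ on at least half of $B_{2^{j+1}}$,
both in $\mu$-measure. Any constant differs from one of these values by at
least $\Delta_j/2$. Thus \eqref{eq:P} on $B_{2^{j+1}}$, which extends to $v$ by
mollification, gives
\[
\tfrac18\Delta_j^2V_j\le C_P4^{j+1}E_j,\qquad
E_j=\int_{\{t_{j+1}<u<t_j\}}\abs{\nabla u}^2\dd\mu .
\]
The domains of these integrals are disjoint, so $\sum_jE_j\le\mathcal E(u)$. By
Cauchy--Schwarz, $1\le(\sum_j\Delta_j)^2\le32\,C_PS\,\mathcal E(u)$. Hence
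$\capa(B_1)>0$.

The last assertion is Theorem~\ref{thm:brown}.
\end{proof}

\section{The lattice prior}\label{sec:lattice}

\subsection{The construction}
We recall the weight of \cite[\S4.1]{roshka}, writing $\vartheta\in[0,\pi]$ for the
polar angle in $\R^3$. For $k\ge4$ let $N_k=2^{k+2}$ and $L_k=2^{\lceil k/2\rceil}$.
For $0\le n<N_k$ let $i\in\{0,\dots,L_k-1\}$ be the remainder of $n$ modulo $L_k$,
and define the latitude circle
\[
\Gamma_{k,n}=\Bigl\{\abs x=2^k+i\,\frac{2^k}{L_k},\ \
\vartheta=\frac{\pi(n+\frac12)}{N_k}\Bigr\}.
\]
On this circle $\abs x$ is an integer in $[2^k,2^{k+1})$. Let $\Gamma$ be the union
of all the circles, let $d(x)=\dist(x,\Gamma)$, and for $\alpha\ge0$ put
\begin{equation}\label{eq:w}
w(x)=\Bigl(\frac{1+d(x)^2}{1+\abs x+d(x)^2}\Bigr)^{\alpha/2}.
\end{equation}
As a function of the two $1$-Lipschitz quantities $d$ and $\abs x$, $\log w$ has
bounded partial derivatives. So it is Lipschitz, and Section~\ref{sec:marginal}
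applies.

\begin{theorem}[{the lattice prior; Roshka \cite[Thm.~4.1]{roshka}}]\label{thm:B}
Let $w$ be given by \eqref{eq:w}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em,itemsep=2pt]
\item For every $\alpha\ge0$, $w$ is D+P.
\item For every $\alpha\ge0$, $\inf_{r>0}\fbar(r)>0$. For $\alpha\ge4$,
$\int_{16}^\infty\dd r/(r^2w(re))=\infty$ in every direction $e$.
\item For every $\alpha\ge0$, $V(r)\asymp r^3$.
\end{enumerate}
Consequently, for $\alpha\ge4$ and $F=w\dd\theta$, both of Brown's tests are silent,
$(\R^3,f^*\dd x)$ is transient, and $\delta_F$ is inadmissible.
\end{theorem}

In this section the constants in $\lesssim$ and $\asymp$ depend only on $\alpha$.
We measure distances against the local scale
\[
\ell(x)=\tfrac1{100}\sqrt{1+\abs x}.
\]
It is $\frac1{200}$-Lipschitz, so
\begin{equation}\label{eq:slow}
0.9\,\ell(x)\le\ell(y)\le1.1\,\ell(x)\qquad\text{if }\abs{y-x}\le10\,\ell(x).
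\end{equation}
From $w=(1+\abs x/(1+d^2))^{-\alpha/2}$ we read off
\begin{equation}\label{eq:shape}
w\le1,\qquad w\asymp\min\Bigl(1,\frac{1+d}{\ell}\Bigr)^{\alpha}.
\end{equation}
The next lemma is all that part (a) needs to know about the placement of the
circles.

\begin{lemma}[separation]\label{lem:sep}
Each ball $B(x,10\,\ell(x))$ meets at most one of the circles.
\end{lemma}

\begin{proof}
Let $y\in\Gamma_{k,n}$ and let $y'$ lie on another circle, with $\abs y\le\abs{y'}$.
If $\abs y<\abs{y'}$, then $\abs{y-y'}\ge2^k/L_k$. If $\abs y=\abs{y'}$, the polar
angles differ by at least $\pi L_k/N_k$; a chord is at least $2/\pi$ times its
arc, so $\abs{y-y'}\ge L_k/2$. In both cases
$\abs{y-y'}\ge\frac12\,2^{k/2}\ge35\,\ell(y)$, because $1+\abs y\le2^{k+1}$. Two points
of $B(x,10\,\ell(x))$, however, satisfy $\abs{y-y'}<20\,\ell(x)<23\,\ell(y)$ by
\eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of (b) and (c), and of the consequence given (a)]
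\emph{Spheres.} Fix $r\ge1$ and a meridian half-plane, and let $p(\vartheta)$ be its
point with norm $r$ and polar angle $\vartheta$. On this sphere $\ell$ is a constant
$\ell_r\le r/50$. Choose $\eta\in(0,\pi/4)$ so that $p(\vartheta)$ and
$p(\vartheta+\eta)$ are $\ell_r$ apart. They cannot both have $d<\ell_r/2$. Indeed, by
Lemma~\ref{lem:sep} they would be that close to the same circle, hence to the
single point at which the circle crosses the half-plane. So
$w(p(\vartheta))+w(p(\vartheta+\eta))\gtrsim1$ by \eqref{eq:shape}. Integrating over
$\vartheta\in[\pi/4,\pi/2]$ gives
\[
\fbar(r)=\tfrac12\int_0^\pi w(p(\vartheta))\sin\vartheta\dd\vartheta\gtrsim1 .
\]
For $r\le1$ the same bound holds because $w$ is continuous and positive. As
$w\le1$, we get $V(r)=4\pi\int_0^rs^2\fbar(s)\dd s\asymp r^3$.

\emph{Rays.} Let $\alpha\ge4$ and fix $e$ and $k\ge4$. Some circle $\Gamma_{k,n}$ has
polar angle within $\pi/(2N_k)$ of that of $e$. If it lies on $\{\abs x=r_k\}$,
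then $d(r_ke)\le\pi r_k/(2N_k)<1$. On $[r_k,r_k+1]\subset[2^k,2^{k+1}]$ we thus have
$d(re)\le2$ and $w(re)\le(5/r)^{\alpha/2}\le25/r^2$. Each $k$ contributes at least
$1/25$ to the ray integral.

\emph{Transience.} Let $u\in C_c^\infty$ satisfy $u\ge1$ on $B_1$, and let $a_j$ be
its $\mu$-mean on $B_{2^j}$. Then $a_0\ge1$ and $a_j\to0$, while (a) and (c) give
\[
\abs{a_j-a_{j+1}}^2\le\frac1{V(2^j)}\int_{B_{2^{j+1}}}\abs{u-a_{j+1}}^2\dd\mu
\lesssim2^{-j}\,\mathcal E(u).
\]
The usual telescoping sum yields $1\lesssim\mathcal E(u)^{1/2}$, so $\capa(B_1)>0$.
Both tests are silent by (b). These properties pass to $f^*$ by
Section~\ref{sec:marginal}, and $\delta_F$ is inadmissible by
Theorem~\ref{thm:brown}.
\end{proof}

\subsection{Proof of (a): visibility and averaging}
We first show that the weight cannot drop much along most rays from a point.

\begin{lemma}[visibility]\label{lem:see}
There is $c=c(\alpha)>0$ with the following property. For every $x\in\R^3$ there
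is a closed set $\Theta_x\subset S^2$, omitting at most the fraction $10^{-3}$ of
the sphere, such that for $e\in\Theta_x$
\[
w(x+te)\ge c\,w(x)\quad\text{for }0\le t\le4\ell(x),
\qquad\text{and}\qquad w\bigl(x+\tfrac12\ell(x)e\bigr)\ge c .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=10^{-4}$. It suffices to find $\Theta_x$ such that
\begin{equation}\label{eq:cone}
\abs{x+te-y}\ge\tfrac12\varepsilon t
\qquad(y\in\Gamma,\ e\in\Theta_x,\ 0\le t\le4\ell(x)).
\end{equation}
For then $d(x+te)\ge\frac12\varepsilon t$, hence
$d(x)\le d(x+te)+t\le(1+2/\varepsilon)\,d(x+te)$, and both claims follow from
\eqref{eq:slow} and \eqref{eq:shape}.

If $y=x$ or $\abs{y-x}\ge10\,\ell(x)$, then \eqref{eq:cone} holds for every $e$. If no
other point of $\Gamma$ exists, take $\Theta_x=S^2$. Otherwise the other points lie
on one circle $C$, by Lemma~\ref{lem:sep}. As $y$ runs through $C\setminus\{x\}$,
the direction $\hat y=(y-x)/\abs{y-x}$ traces a curve on $S^2$. A plane through $x$
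that does not contain $C$ meets it at most twice, so by Crofton's formula this
curve has length at most $2\pi$. It therefore lies within distance $\varepsilon$ of a
set of at most $7/\varepsilon$ of its points. Remove from $S^2$ the open caps of
chordal radius $2\varepsilon$ about these points, and call the rest $\Theta_x$. Each
cap is the fraction $\varepsilon^2$ of the sphere, so the fraction removed is at most
$7\varepsilon<10^{-3}$. For $e\in\Theta_x$, $y\in C\setminus\{x\}$ and $s=\abs{y-x}$,
\[
\varepsilon t\le\abs{te-t\hat y}\le\abs{te-s\hat y}+\abs{s-t}\le2\abs{te-s\hat y}
=2\abs{x+te-y}.\qedhere
\]
\end{proof}

Call an open convex set $D$ an \emph{$(x,r)$-cell} if
\[
0<r\le\ell(x),\qquad D\subset B(x,r),\qquad\abs D\ge\tfrac18\abs{B(x,r)} .
\]

\begin{lemma}[cells]\label{lem:cell}
Let $D$ be an $(x,r)$-cell. Then
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em,itemsep=2pt]
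\item $\mu(D)\gtrsim\abs D\sup_{B(x,2r)}w$, and $\mu(D)\asymp r^3$ if
$r\ge\frac12\ell(x)$;
\item $\int_D\abs{u-u_D}^2\dd\mu\lesssim r^2\int_D\abs{\nabla u}^2\dd\mu$ for all
$u\in C^1(\bar D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y\in B(x,2r)$. Then $D\subset B(y,3r)$, and $3r\le4\ell(y)$ by \eqref{eq:slow}.
Say that $y$ \emph{sees} a point $z\in D$ if the direction of $z-y$ lies in
$\Theta_y$; in that case $w\ge c\,w(y)$ on the segment $[y,z]$. The points of $D$
that $y$ does not see have volume at most
$10^{-3}\abs{B(y,3r)}\le0.216\,\abs D$. So $y$ sees at least three quarters of $D$,
and $\mu(D)\ge\frac34c\,w(y)\abs D$. If $r\ge\frac12\ell(x)$, Lemma~\ref{lem:see} gives a
point $y\in B(x,2r)$ with $w(y)\ge c$. Together with $w\le1$, this proves (i).

For (ii), put $g=\abs{\nabla u}^2w$ and $I(y,z)=\int_0^1g((1-t)y+tz)\dd t$ for
$y,z\in D$. For fixed $y$ and $t\ge\frac12$, the map $z\mapsto(1-t)y+tz$ sends $D$
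into $D$ with Jacobian $t^3\ge\frac18$. For $t\le\frac12$ the same holds with $y$ as
the variable. Hence
\begin{equation}\label{eq:segment}
\int_D\int_DI(y,z)\dd y\dd z\le8\abs D\int_D\abs{\nabla u}^2\dd\mu .
\end{equation}
If $y$ sees $z$, then Cauchy--Schwarz on $[y,z]$ gives
$w(y)\abs{u(y)-u(z)}^2\le4c^{-1}r^2I(y,z)$. Given $y,y'\in D$, at least half of the
points $z\in D$ are seen by both. Passing from $y$ to $y'$ through such a point
and averaging over it, we obtain, with $M=\sup_Dw$,
\[
w(y)\,w(y')\,\abs{u(y)-u(y')}^2\lesssim\frac{Mr^2}{\abs D}
\int_D\bigl(I(y,z)+I(y',z)\bigr)\dd z .
\]
Integrate over $y,y'\in D$ and use \eqref{eq:segment}:
\[
2\mu(D)\int_D\abs{u-u_D}^2\dd\mu\lesssim M\abs D\,r^2\int_D\abs{\nabla u}^2\dd\mu .
\]
Finally, $M\abs D\lesssim\mu(D)$ by (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}(a)]
Let $B=B(x_0,\rho)$.

\emph{Small balls $(\rho\le\ell(x_0))$.} The ball $B$ is an $(x_0,\rho)$-cell.
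Lemma~\ref{lem:cell}(i) gives doubling at $B$, and Lemma~\ref{lem:cell}(ii) is
\eqref{eq:P}.

\emph{Large balls $(\rho>\ell(x_0))$: doubling.} Now $\ell\le2\rho$ on $B$. For $x\in B$
and $0<r\le\ell(x)$, the convex set $B\cap B(x,r)$ contains the ball
$x+\frac r{2\rho}(B-x)$ of radius $r/2$, so it is an $(x,r)$-cell. Put
$D_x=B\cap B(x,\ell(x))$, and write $\av h$ for the $\mu$-mean of a function $h$ on
$D_x$. By Lemma~\ref{lem:cell}(i), $\mu(D_x)\asymp\ell(x)^3$. We claim that
\begin{equation}\label{eq:fubini}
\int_B\av h\dd x\asymp\int_Bh\dd\mu\qquad(h\ge0).
\end{equation}
By Fubini's theorem the left side is $\int_Bh\kappa\dd\mu$, where $\kappa(y)$ is the
Lebesgue integral of $1/\mu(D_x)$ over $\{x\in B:\abs{x-y}<\ell(x)\}$. By
\eqref{eq:slow} this set lies between $B\cap B(y,\frac12\ell(y))$ and $B(y,2\ell(y))$,
so its volume is $\asymp\ell(y)^3$, and on it $\mu(D_x)\asymp\ell(y)^3$. Thus
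$\kappa\asymp1$, as claimed. The case $h=1$ gives $\mu(B)\asymp\abs B$, and doubling at
$B$ follows because $w\le1$.

\emph{Large balls: the Poincar\'e inequality.} For $u\in C^1(\bar B)$ and $x\in B$
define the moving average
\[
U(x)=\frac1{H(x)}\int_BK(x,y)u(y)\dd\mu(y),
\]
where $K(x,y)=(\ell(x)-\abs{x-y})_+$ and $H(x)=\int_BK(x,y)\dd\mu(y)$. The kernel is
at most $\ell(x)$, vanishes for $y\in B\setminus D_x$, and is $2$-Lipschitz in $x$. It
is at least $\frac12\ell(x)$ on the cell $B\cap B(x,\frac12\ell(x))$, so
$H(x)\asymp\ell(x)\mu(D_x)$ by Lemma~\ref{lem:cell}(i). Hence $U$ is Lipschitz on $B$,
and $\abs{U(x)-\av u}\lesssim\av{\abs{u-\av u}}$. For $x\ne0$, differentiating the
quotient gives
\[
\abs{\nabla U(x)}=\frac1{H(x)}\Bigl|\int_{D_x}\nabla_xK(x,y)\bigl(u(y)-U(x)\bigr)\dd\mu(y)\Bigr|
\lesssim\frac{\av{\abs{u-U(x)}}}{\ell(x)} .
\]
These two bounds, Jensen's inequality and Lemma~\ref{lem:cell}(ii) on $D_x$ yield
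\begin{equation}\label{eq:local}
\ell(x)^2\abs{\nabla U(x)}^2\lesssim\av{\abs{u-U(x)}^2}
\lesssim\av{\abs{u-\av u}^2}\lesssim\ell(x)^2\av{\abs{\nabla u}^2}.
\end{equation}
Let $a$ be the Lebesgue mean of $U$ on $B$. Use in turn \eqref{eq:fubini}, the
unweighted Poincar\'e inequality for $U$, \eqref{eq:local} with $\ell\le2\rho$, and
\eqref{eq:fubini} again:
\begin{align*}
\int_B\abs{u-a}^2\dd\mu
&\lesssim\int_B\Bigl(\av{\abs{u-U(x)}^2}+\abs{U(x)-a}^2\Bigr)\dd x\\
&\lesssim\int_B\Bigl(\av{\abs{u-U(x)}^2}+\rho^2\abs{\nabla U(x)}^2\Bigr)\dd x\\
&\lesssim\rho^2\int_B\av{\abs{\nabla u}^2}\dd x
\ \lesssim\ \rho^2\int_B\abs{\nabla u}^2\dd\mu .
\end{align*}
Replacing $a$ by $u_B$ does not increase the left side, and \eqref{eq:P} follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:compare} sets the two proofs of Theorem~\ref{thm:B} side by side.
The saving has two sources. The bound $2\pi$ in Lemma~\ref{lem:see} holds for
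every circle and every viewpoint, so there are no cases according to the size
of the circle or its distance from the ball. And Lemma~\ref{lem:cell} holds on
convex sets, so the local pieces can be cut off at the boundary of $B$, which
makes self-improvement unnecessary.

\begin{table}[ht]
\caption{The ingredients of the two proofs of Theorem~\ref{thm:B}.}
\label{tab:compare}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.22\textwidth}>{\raggedright\arraybackslash}p{0.42\textwidth}>{\raggedright\arraybackslash}p{0.28\textwidth}@{}}
\toprule
step & in \cite{roshka} & here\\
\midrule
near one circle & admissible weights \cite{bjorn}, a change of variables, gluing over a grid & Crofton's formula and two segments\\
large balls & gluing over a Vitali covering, with a partition of unity & one moving average\\
energy on $B$ itself & self-improvement \cite{hk} & automatic by convexity\\
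transience & heat kernel and Green function bounds \cite{sturm} & a telescoping sum\\
\bottomrule
\end{tabular}
\end{table}

The arguments give a little more than was stated. The proof of
Theorem~\ref{thm:B}(a) does not use the common axis, so it applies to any family
of circles, of any radii and in any planes, that satisfies Lemma~\ref{lem:sep}.
The median argument of Theorem~\ref{thm:A} works equally with the cubes
$[-2^j,2^j]^m$ in place of the balls. The weight
$(1+\abs{x_1})^{-1}\log(e+\abs{x_1})$ on $\R^3$ is shown in \cite[\S5]{roshka} to
satisfy the Poincar\'e inequality on cubes, and it gives these cubes mass
$\asymp4^jj^2$ for $j\ge1$. Given that inequality, its transience, obtained there
from product heat kernels and a Tauberian theorem, follows from
$\sum j^{-2}<\infty$.

\begin{thebibliography}{99}

\bibitem{bbl} A.~Bj\"orn, J.~Bj\"orn and J.~Lehrb\"ack, \emph{Volume growth, capacity estimates, $p$-parabolicity and sharp integrability properties of $p$-harmonic Green functions}, arXiv:2101.11486.

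\bibitem{bjorn} J.~Bj\"orn, \emph{Poincar\'e inequalities for powers and products of admissible weights}, Ann. Acad. Sci. Fenn. Math. \textbf{26} (2001), 175--188.

\bibitem{brown} L.~D. Brown, \emph{Admissible estimators, recurrent diffusions, and insoluble boundary value problems}, Ann. Math. Statist. \textbf{42} (1971), 855--903; correction, Ann. Statist. \textbf{1} (1973), 594--596.

\bibitem{cc} J.~Cheeger and T.~H. Colding, \emph{Lower bounds on Ricci curvature and the almost rigidity of warped products}, Ann. of Math. (2) \textbf{144} (1996), 189--237.

\bibitem{csc} T.~Coulhon and L.~Saloff-Coste, \emph{Vari\'et\'es riemanniennes isom\'etriques \`a l'infini}, Rev. Mat. Iberoamericana \textbf{11} (1995), 687--726.

\bibitem{dfm} G.~David, J.~Feneuil and S.~Mayboroda, \emph{Elliptic theory for sets with higher co-dimensional boundaries}, Mem. Amer. Math. Soc. \textbf{274} (2021); arXiv:1702.05503.

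\bibitem{evans} L.~C. Evans, \emph{Partial differential equations}, 2nd ed., American Mathematical Society, 2010.

\bibitem{grigoryan} A.~Grigor'yan, \emph{Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds}, Bull. Amer. Math. Soc. \textbf{36} (1999), 135--249.

\bibitem{gsc} A.~Grigor'yan and L.~Saloff-Coste, \emph{Stability results for Harnack inequalities}, Ann. Inst. Fourier \textbf{55} (2005), 825--890.

\bibitem{hk} P.~Haj\l asz and P.~Koskela, \emph{Sobolev met Poincar\'e}, Mem. Amer. Math. Soc. \textbf{145} (2000), no.~688.

\bibitem{holkos} I.~Holopainen and P.~Koskela, \emph{Volume growth and parabolicity}, Proc. Amer. Math. Soc. \textbf{129} (2001), 3425--3435.

\bibitem{kanai} M.~Kanai, \emph{Rough isometries and the parabolicity of Riemannian manifolds}, J. Math. Soc. Japan \textbf{38} (1986), 227--238.

\bibitem{keith} S.~Keith, \emph{Modulus and the Poincar\'e inequality on metric measure spaces}, Math. Z. \textbf{245} (2003), 255--292.

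\bibitem{roshka} O.~Roshka, \emph{Beyond Brown's radial tests: admissibility, parabolicity, and a doubling--Poincar\'e prior that neither test decides}, arXiv:2610.34309 (2026).

\bibitem{santalo} L.~A. Santal\'o, \emph{Integral geometry and geometric probability}, Addison-Wesley, 1976.

\bibitem{semmes} S.~Semmes, \emph{Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincar\'e inequalities}, Selecta Math. (N.S.) \textbf{2} (1996), 155--295.

\bibitem{sturm} K.-T. Sturm, \emph{Analysis on local Dirichlet spaces. III. The parabolic Harnack inequality}, J. Math. Pures Appl. (9) \textbf{75} (1996), 273--297.

\end{thebibliography}

\end{document}
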